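# Data Augmentation Is Necessary for Deep Noise Contrastive Density Estimation: The Exact Risk Exponent at Typical Depths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Lin (2026) estimate a density by adding $\rho n$ reference points to $n$ observations and fitting a ReLU network to the mixture by noise contrastive estimation. We determine the exponent of its worst-case expected $L_2$-risk for every $0\le\rho\le n$. We consider a uniform reference on $[0,1]^d$, a $\beta$-Hölder ball of sufficiently large radius, and underparameterized networks whose depth is at least of the order of their width. The risk is averaged over a dyadic window of architectures. Put $\alpha=2\beta/(2\beta+d)$ and $\theta=\alpha(1-\alpha)$. With the best window and the best lower truncation of the output, the risk is, up to a factor $n^{o(1)}$,

$$n^{-\alpha}\big(\rho\vee n^{-\alpha/(3+\theta)}\big)^{-\theta}\ \text{ for }\rho\le1,\qquad(\rho/n)^{\alpha}\ \text{ for }\rho\ge1 .$$

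Thus the minimax exponent $\alpha$ is attained if and only if $\log\rho=o(\log n)$. Without augmentation the exponent is $3\alpha/(3+\theta)<\alpha$, even with $n^2$ contrastive noise points. The lower bound applies to every empirical risk minimizer and to all but a vanishing fraction of the depths in each window. Its proof shows that regions of low density draw network capacity away from regions of high density.

**Keywords:** Contrastive learning, data augmentation, deep neural network, empirical risk minimization, lower bound

## 1. Introduction

A density can be learned by training a classifier to tell observations from artificial noise. This is noise contrastive estimation (Gutmann and Hyvärinen, 2012). It needs no normalizing constant, so it combines easily with neural networks.

Li and Lin (2026) precede the classification by a data augmentation step. They pool the observations with $\rho n$ reference points, estimate the resulting mixture, and subtract the known component. Mixing makes the target bounded away from zero, a device also used by Yang and Barron (1999). For fixed $\rho>0$, Li and Lin obtain the minimax rate $n^{-\alpha}$ up to logarithms. Their prefactors diverge as $\rho\to0$ and as $\rho\to\infty$, and they recommend $\rho\in[1/3,1]$ by minimizing these prefactors. Upper bounds cannot tell whether the estimator needs augmentation, or whether only its analysis does.

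Existing lower bounds do not settle this question. Lee et al. (2023) show that a poor noise distribution can be exponentially costly in the dimension, in a parametric model. For deep learning with logarithmic loss and targets that may vanish, rates are known in Hellinger distance and in variants of the Kullback–Leibler divergence (Bos and Schmidt-Hieber, 2022; Zhang et al., 2024; Yara and Terada, 2024, 2026). In those losses, small values slow down every estimator. In squared error they do not, so a lower bound has to exploit the way the estimator is defined.

Lower bounds of that kind go back to Birgé and Massart (1993), who used very large function classes; see also Bilodeau et al. (2023) and Kur and Rakhlin (2021). The closest result for networks is due to Fan et al. (2024), who find sharp rates for least squares and Huber regression under heavy-tailed noise. They construct approximate minimizers that fit outliers.

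In this paper, we prove matching lower and upper bounds for the estimator of Li and Lin with a uniform reference. Under the conditions of Section 2, our contributions are the following.

(i) We show that removing the augmentation costs a power of $n$, for every $\beta$ and $d$. The bound holds for every empirical risk minimizer, every truncation level and every noise ratio up to $n$. It holds at all but a fraction $1/\log n$ of the depths in each admissible window, including the fixed-width window that starts at the architecture of Li and Lin.

(ii) We prove an upper bound for the window-averaged risk that matches the lower bound up to $n^{o(1)}$, for all $0\le\rho\le n$. This gives the true polynomial dependence on $\rho$.

(iii) We develop a method for bounding the error of a global minimizer on part of its domain. We modify the fitted network using a few more layers, and then sum the resulting inequalities over architectures. Neither convexity nor a description of the minimizer is needed.

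Section 2 defines the estimator. Section 3 states the error bounds, and Section 4 discusses the choice of $\rho$. Section 5 concludes. The proofs are in Appendix A, with supporting lemmas in Appendix B.

## 2. Data-augmented nonparametric noise contrastive estimation

### 2.1 Methodology

Let $X_1,\dots,X_n$ be independent with density $f_0$ on $\Omega=[0,1]^d$. Add $\rho n$ independent uniform points, and call the pooled sample $Y_1,\dots,Y_m$, where $m=(1+\rho)n$. The average density of these points is

$$p=\frac{f_0+\rho}{1+\rho}.$$

Draw further independent uniform points $Z_1,\dots,Z_{\nu m}$. With $L_1(t)=\log(1+\nu/t)$ and $L_0(t)=\log(1+t/\nu)$, the empirical noise contrastive risk is

$$\hat R(f)=\frac1m\Big\{\sum_{i=1}^mL_1(f(Y_i))+\sum_{i=1}^{\nu m}L_0(f(Z_i))\Big\}.$$

We write $R(f)=\mathbb E\hat R(f)$. Let $\mathcal P$ be the set of probability densities in the Hölder class $\mathcal H^\beta(\Omega,B_0)$ of Definition 11. Throughout,

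$$s=\beta/d,\qquad\alpha=\frac{2s}{2s+1},\qquad\theta=\alpha(1-\alpha).$$

### 2.2 Deep neural networks

Let $\mathcal{NN}(w,l)$ be the class of fully connected ReLU networks with at most $l$ hidden layers, each of width at most $w$. The weights are unrestricted. Following Li and Lin (2026), we use

$$\mathcal F(w,l)=\{f\in\mathcal{NN}(w,l):\gamma\le f\le\Gamma\text{ on }\Omega\}.$$

Let $\hat f_{w,l}\in\mathcal F(w,l)$ be any measurable choice satisfying

$$\hat R(\hat f_{w,l})\le\inf_{f\in\mathcal F(w,l)}\hat R(f)+1/m.\tag{1}$$

This includes exact minimizers whenever they exist. The density estimator is $\tilde f_{w,l}=(1+\rho)\hat f_{w,l}-\rho$. Its expected $L_2$-risk, as defined by Li and Lin, is

$$\mathcal E_{w,l}(f_0)=\mathbb E\int(\tilde f_{w,l}-f_0)^2f_0=(1+\rho)^2\,\mathbb E\int(\hat f_{w,l}-p)^2f_0 .$$

**Assumption 1** *The constants $B_0$ and $\Gamma$ are fixed and satisfy $\Gamma\ge B_0\ge B_*$, where $B_*\ge3$ is a sufficiently large constant depending only on $\beta$ and $d$. The tuning parameters may depend on $n$, subject to $0\le\rho\le n$, $\rho n\in\mathbb Z$, $\nu\in\{1,\dots,n\}$ and $0<\gamma\le1$.*

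The condition on $B_0$ ensures that $\mathcal P$ contains densities that nearly vanish on a subcube.

**Definition 2 (Admissible windows)** *A pair of integers $(W,D)$ is admissible if*

$$100d\le W\le D\qquad\text{and}\qquad N:=(WD)^2\le n/\log n .$$

*Its window is the set of integer pairs $(w,l)$ with $W\le w<2W$ and $D\le l<2D$.*

For large $n$, the architecture behind bound (7) of Li and Lin (2026) is admissible. We measure the capacity of a window by

$$V=C_VN\min\{\log n,\ W+D^{-1}\log n\},\tag{2}$$

where $C_V\ge1$ is the absolute constant of Lemma 12.

Assumption 1 is in force from now on, and $(W,D)$ is always admissible. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\beta,d,B_0,\Gamma$. All statements hold for $n\ge n_0$, where $n_0$ depends only on these quantities and on $\varepsilon$ when it appears. The norm $\|\cdot\|$ is that of $L_2(\Omega)$ under Lebesgue measure.

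## 3. Theoretical analysis

### 3.1 Calibration and stochastic error

We need estimates whose constants do not depend on $\rho$, $\nu$ or $\gamma$. For numbers $p\in[0,\Gamma]$ and $u,v\in(0,\Gamma]$, define

$$\Delta(p;u,v)=p\{L_1(u)-L_1(v)\}+\nu\{L_0(u)-L_0(v)\}=\int_v^u\frac{t-p}{t}\,\frac{\nu}{t+\nu}\,dt.\tag{3}$$

For $p>0$, put $\kappa(p,u)=\Delta(p;u,p)$. For functions $u$ and $v$, we have $R(u)-R(v)=\int\Delta(p;u,v)$.

**Lemma 3 (Calibration)** *For $p>0$, the function $\kappa(p,\cdot)$ increases as its argument moves away from $p$, and*

$$c\,\frac{(u-p)^2}{u\vee p}\le\kappa(p,u)\le\frac{(u-p)^2}{2(u\wedge p)}.$$

*If $u\ge n^{-2}$, then also $\kappa(p,u)\le C\log n$. If $p\ge0$, $u,v\in[n^{-2},\Gamma]$, and $v$ lies between $p$ and $u$, then*

$$(u-v)^2\le C\Delta(p;u,v),\qquad p\log^2(u/v)\le C\Delta(p;u,v)\log n.\tag{4}$$

We shall modify fitted networks in several ways. Call $f\mapsto u_f$ a *rule* if $u_f(x)=\Lambda(f(\xi(x)),x)$ for fixed Borel maps $\xi:\Omega\to\Omega$ and $\Lambda:[\gamma,\Gamma]\times\Omega\to[n^{-2},\Gamma]$, where $\Lambda(\cdot,x)$ is $1$-Lipschitz on each of $[\gamma,1]$ and $(1,\Gamma]$. Put

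$$\delta_n=N(\log n)^2/m .$$

**Lemma 4 (Stochastic error)** *Let $f_0\in\mathcal P$. Let $u_f$ and $v_f$ be rules with the same $\xi$, and suppose that $v_f(x)$ always lies between $p(x)$ and $u_f(x)$. Write $\Delta_f=R(u_f)-R(v_f)$. Then*

$$\mathbb E\sup_{f\in\mathcal F(3W,3D)}\Big\{\big|\hat R(u_f)-\hat R(v_f)-\Delta_f\big|-\tfrac12\Delta_f\Big\}\le C\delta_n .$$

### 3.2 Overfitting and crowding

The first lower bound says that a large network must overfit, even when the target is constant.

**Lemma 5 (Overfitting)** *Let $0<\varepsilon<1$, $f_0\equiv1$ and $N\ge\log n$. For every $(w,l)$ in the window,*

$$\mathcal E_{w,l}(f_0)\ge n^{-\varepsilon}(1+\rho)N/n .$$

A network might fit the noise with spikes that are invisible in $L_2$. The proof excludes this by showing that such spikes lower the empirical risk less than broad perturbations do.

The second lower bound is the main step. Consider the cubes $A=[0,1/3)^d$ and $A_0=[2/3,1)^d$. Let $H$ be the distribution function of the $\mathrm{Beta}(\lceil\beta\rceil+1,\lceil\beta\rceil+1)$ law. For $0<\tau\le1/4$, set

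$$b_\tau(x)=\tau+2(1-\tau)H(3x_1-1).$$

This is a density. It equals $\tau$ on $A$ and $2-\tau$ on $A_0$.

Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $0<\|\varphi\|_\infty\le1/4$. Let $K$ and $J$ be $d$-th powers of positive integers, and put $a=K^{-s}$. Divide $A_0$ into $K$ equal cubic cells. For $\zeta\in\{\pm1\}^K$, let $\varphi_\zeta$ be the function whose restriction to the $i$-th cell is $\zeta_i\varphi$, with the argument rescaled to that cell.

Divide $A$ into equal half-open cubes $A_1,\dots,A_J$, and let $\pi_j$ map $A_j$ onto $A_0$ by translation and dilation. For $\omega=(\omega_0,\dots,\omega_J)$ with each $\omega_j\in\{\pm1\}^K$, define

$$p_\omega=\begin{cases}2-\tau+a\varphi_{\omega_0}&\text{on }A_0,\\ \tau+aJ^{-s}\varphi_{\omega_j}\circ\pi_j&\text{on }A_j,\ 1\le j\le J,\\ b_\tau&\text{elsewhere,}\end{cases}\qquad f_\omega=(1+\rho)p_\omega-\rho.\tag{5}$$

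**Lemma 6 (Crowding)** *There is a constant $c_0\in(0,1/4]$ with the following property. Put $\tau=c_0J^{-(2s+1)}$, and suppose that*

$$8V\le KJ\le n^2,\qquad D\ge J\log^3n,\qquad a^2\ge\frac{N\log^3n}{n},\qquad\tau\ge2\max\{\rho,\gamma,a\}.\tag{6}$$

*Then $f_\omega\in\mathcal P$ for all $\omega$. If $\omega$ is uniformly distributed and $W\le w<2W$, then*

$$\mathbb E_\omega\mathcal E_{w,l}(f_\omega)\ge ca^2/\log n$$

*for all but at most $D/\log n$ depths $l\in[D,2D)$.*

When $J$ is large, the network can have far more capacity than it needs for the $K$ signs on $A_0$, and the data determine those signs well. Nevertheless, the minimizer does not fit them accurately. The logarithmic loss weights squared errors on $A$ by $1/\tau$, so a small bump there is worth more than a large bump on $A_0$. A network that stored $\omega_0$ accurately could be rewired to store one of the other blocks instead, and would then have smaller empirical risk.

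### 3.3 Non-asymptotic error bounds

Define

$$\rho_n=n^{-\alpha/(3+\theta)},\qquad\tau_*=(\rho\vee\rho_n)\wedge1,\qquad r_n(\rho)=\Big(\frac{1\vee\rho}{n}\Big)^{\alpha}\tau_*^{-\theta},\qquad N_*=\frac{n\,r_n(\rho)}{1\vee\rho}.$$

**Theorem 7 (Lower bound)** *Suppose that Assumption 1 holds, $(W,D)$ is admissible, $0<\varepsilon<1$ and $n\ge n_0$. There is a probability distribution $\Pi$ on a finite subset of $\mathcal P$ with the following property. For every choice of estimators satisfying (1) and every $w\in[W,2W)$,*

$$\int\mathcal E_{w,l}(f_0)\,d\Pi(f_0)\ge n^{-\varepsilon}r_n(\rho)$$

*for all but at most $D/\log n$ depths $l\in[D,2D)$.*

**Theorem 8 (Upper bound)** *Suppose that Assumption 1 holds with $\gamma=\tau_*/2$, and $n\ge n_0$. There is an admissible pair with $W=D\asymp N_*^{1/4}\log n$ such that, for every choice of estimators satisfying (1),*

$$\sup_{f_0\in\mathcal P}\frac1{WD}\sum_{w=W}^{2W-1}\sum_{l=D}^{2D-1}\mathcal E_{w,l}(f_0)\le Cr_n(\rho)\log^6n.\tag{7}$$

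The average in (7) is the risk of an estimator that draws its architecture uniformly from the window before seeing the data.

The usual error decomposition does not give Theorem 8. For $\rho_n\le\rho\le1$, Lemmas 3 and 4 lead to $N/n+N^{-2s}/\rho$ up to logarithms, whose minimum has order $n^{-\alpha}\rho^{-(1-\alpha)}$. We obtain the smaller factor $\rho^{-\alpha(1-\alpha)}$ by correcting the fitted network with a small auxiliary network. The correction is used only in the proof.

## 4. Choosing the augmentation ratio

Let $\mathcal E_n^*(\rho,\nu)$ be the infimum of the left side of (7) over $\gamma\in(0,1]$, admissible pairs $(W,D)$, and estimators satisfying (1). The two theorems give its exponent.

**Corollary 9 (Exact exponent)** *Under Assumption 1, uniformly in $\rho$ and $\nu$,*

$$\mathcal E_n^*(\rho,\nu)=n^{o(1)}\times\begin{cases}n^{-3\alpha/(3+\theta)},&0\le\rho\le\rho_n,\\ n^{-\alpha}\rho^{-\theta},&\rho_n\le\rho\le1,\\ n^{-\alpha}\rho^{\alpha},&1\le\rho\le n.\end{cases}$$

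*In particular, $\mathcal E_n^*(\rho,\nu)=n^{-\alpha+o(1)}$ if and only if $\log\rho=o(\log n)$.*

For Lipschitz densities in two dimensions, the exponent is $6/13$ at $\rho=0$ and $1/2$ at $\rho=1$.

**Remark 10** *Remark 11 of Li and Lin (2026) gives the prefactors $(1+\rho)^4/\rho$ and $(1+\rho)^6/\rho^3$ for the stochastic and approximation errors. Balancing these errors gives a factor $\rho^{-(3-2\alpha)}$ for small $\rho$ and $\rho^3$ for large $\rho$. Corollary 9 replaces these by $\rho^{-\theta}$, down to $\rho=\rho_n$, and by $\rho^\alpha$. Neither exponent can be improved for the averaged risk.*

*The corollary also shows that more contrastive noise cannot replace augmentation. The choice $\rho=0$, $\nu=n$ uses $n^2$ artificial points. It is polynomially worse than $\rho=\nu=1$, which uses $3n$.*

## 5. Conclusions

For a uniform reference and typical deep, underparameterized architectures, augmentation changes the worst-case rate of noise contrastive estimation. Truncating the output at $\gamma$ also limits the weight that the loss gives to regions of low density. However, truncation can introduce a squared bias of order $\gamma^3$, whereas the mixture component is subtracted exactly. This difference accounts for the gap in Corollary 9.

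Our lower bound allows a small exceptional set of depths, and the bounds leave a factor $n^{o(1)}$ undetermined. We have not treated shallow or overparameterized networks, penalized estimators, or nonuniform references.

## Appendix A. Proofs of lemmas and theorems

All suprema below are of Borel functions over Euclidean parameter sets, so they are universally measurable.

The empirical risk depends on a function only through finitely many values. Our network constructions therefore need to be exact only on a given finite set of inputs. On such a set we can use the following operations, with $\eta$ small and $\Lambda$ large enough for that set:

- One unit with a large bias carries a real number through a layer.
- Two units compute a threshold: $\mathbb 1\{z\ge0\}=(z/\eta+1)_+-(z/\eta)_+$.
- Two units multiply by a bit $\chi$: $z\chi=(z+\Lambda\chi-\Lambda)_+-(-z+\Lambda\chi-\Lambda)_+$.

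Binary search then finds $\lfloor z\rfloor$ for $0\le z\le M$ in $O(\log 2M)$ layers, with one threshold per layer. A final layer of width two clips the output to $[\gamma,\Gamma]$ on all of $\Omega$.

### A.1 Proof of Lemma 3

The factor $\nu/(t+\nu)$ in (3) lies in $[(1+\Gamma)^{-1},1]$. This gives the monotonicity and the two-sided bound. It also gives $\kappa(p,u)\le u$ for $u\ge p$, and $\kappa(p,u)\le p\log(p/u)$ for $u\le p$. Hence $\kappa(p,u)\le C\log n$ when $u\ge n^{-2}$.

If $v$ is between $p$ and $u$, then $|t-p|\ge|t-v|$ on the interval of integration. This proves the first part of (4). For the second, put $y=|\log(u/v)|\le C\log n$. If $p\le v\le u$, then

$$\Delta\ge c\int_v^u(1-v/t)\,dt=cv(e^y-1-y)\ge cpy^2/2 .$$

If $u\le v\le p$, then

$$\Delta\ge cp\int_u^v(1/t-1/v)\,dt=cp(y-1+e^{-y})\ge c'p\min\{y,y^2\}.$$

In both cases $py^2\le C\Delta\log n$. ∎

### A.2 Proof of Lemma 4

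Write $m\{\hat R(u_f)-\hat R(v_f)\}=\sum_ie_i$, with one term for each sample point. Then $\sum_i\mathbb Ee_i=m\Delta_f$. Since $|L_1'(t)|\le1/t$ and $|L_0'|\le1/\nu$, we have $|e_i|\le C\log n$. By (4),

$$\sum_i\mathbb Ee_i^2\le m\int\{p\log^2(u_f/v_f)+(u_f-v_f)^2\}\le Cm\Delta_f\log n .$$

Take $\lambda=c/\log n$ with $c$ small. The inequality $e^z-1\le z+z^2$ for $|z|\le1$ gives

$$\sum_i(\mathbb Ee^{\pm\lambda e_i}-1)\le\lambda m(\pm\Delta_f+\Delta_f/2).$$

As a function of the network value, $e_i$ is $2n^2$-Lipschitz on each of $[\gamma,1]$ and $(1,\Gamma]$. Apply Lemma 13 to $\lambda e_i$ and to $-\lambda e_i$. The required expectation is at most $CV/(\lambda m)\le C\delta_n$. ∎

### A.3 Proof of Lemma 5

Here $p\equiv1$ and all sample points are uniform. Put $G(f)=m\{\hat R(1)-\hat R(f)\}$ and $\hat f=\hat f_{w,l}$. We compare the largest value of $G$ with its values near the truth. This strategy is familiar from least squares (Chatterjee, 2014; Kur and Rakhlin, 2021).

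**Step 1. The gain is large.** Fix an integer $k\ge1$, bounded in terms of $\varepsilon$, with $2^{k+2}\le W$. Set $P=\lfloor w/8\rfloor$, $Q=T=\lfloor l/8\rfloor$ and $M=kP^2QT$. Since $D\ge N^{1/4}\to\infty$, we have $ckN\le M\le kN\le m$.

Divide $\Omega$ into $M$ equal slabs along the first coordinate. Lemma 15, with strings of length $B=k$, stores one bit for each slab. Finding the slab and selecting its bit takes $O(\log M+k)=o(D)$ further layers. Thus, for $0<t\le1$, every function that equals $1$ or $1+t$ on each slab agrees on the sample with a member of $\mathcal F(w,l)$.

Take $t=c_1\sqrt{M/m}$ with $0<c_1\le1$. Raising the value on slab $i$ from $1$ to $1+t$ produces the gain

$$G_i=t_1\#\{Y\text{ in slab }i\}-t_0\#\{Z\text{ in slab }i\},$$

where $t/6\le t_1\le t$ and $0\le t_0\le t/\nu$. By Lemma 3, $\mathbb EG_i=-(m/M)\kappa(1,1+t)\ge-c_1^2/2$.

The variance of $G_i$ lies in $[c_1^2/72,2c_1^2]$. Its independent summands have ranges of length at most $c_1$, so its fourth central moment is at most $14c_1^4$. Hölder's inequality gives $\mathbb E(G_i-\mathbb EG_i)_+\ge cc_1$. Fixing $c_1$ small enough, we get $\mathbb E(G_i)_+\ge c$. Raise exactly the slabs with $G_i>0$. By (1),

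$$\mathbb EG(\hat f)\ge ckN-1,\tag{8}$$

where $c$ does not depend on $k$.

**Step 2. Functions near the truth gain little.** Put $u=f-1$. Since $L_1$ is convex and $L_0''\ge-\nu^{-2}$,

$$G(f)\le\sum_i\frac{\nu u(Y_i)}{1+\nu}+\sum_i\Big\{-\frac{u(Z_i)}{1+\nu}+\frac{u(Z_i)^2}{2\nu^2}\Big\}.$$

Call the summands $e_i$. They are bounded and Lipschitz in $u$, with constants at most $C$. The linear terms cancel in expectation, so $\sum_i\mathbb Ee_i\le m\|u\|^2$. Also $\sum_i\mathbb Ee_i^2\le Cm\|u\|^2$.

Take $\lambda=c\varepsilon\log n$ with $c$ small. From $e^z-1\le z+z^2e^{|z|}$ we get

$$\sum_i(\mathbb Ee^{\lambda e_i}-1)\le\lambda n^{\varepsilon/2}m\|u\|^2 .$$

Lemma 13 and (2) now give

$$\mathbb EG(\hat f)\le n^{\varepsilon/2}m\,\mathbb E\|\hat f-1\|^2+\frac{CN}{\varepsilon}\min\Big\{1,\frac W{\log n}+\frac1D\Big\}.\tag{9}$$

**Step 3. Comparison.** Choose an integer $k_0$ with $ck_0\ge2C/\varepsilon$, where $c$ and $C$ are the constants in (8) and (9). If $W\ge2^{k_0+2}$, use $k=k_0$. Otherwise use $k=1$; then $W$ is bounded and the last term of (9) is $o(N)$. In either case $n^{\varepsilon/2}m\,\mathbb E\|\hat f-1\|^2\ge cN$. Since $\mathcal E_{w,l}(f_0)=(1+\rho)^2\mathbb E\|\hat f-1\|^2$, the lemma follows. ∎

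### A.4 Proof of Lemma 6

The bumps in (5) have disjoint supports and integral zero. Each has amplitude proportional to the $\beta$-th power of the side of its cell. Hence $p_\omega$ has integral one, and its Hölder norm is bounded in terms of $\beta$ and $d$. By (6),

$$\tau/2\le p_\omega\le3\tau/2\ \text{ on }A,\qquad p_\omega\ge3/2\ \text{ on }A_0,$$

and $p_\omega\ge\tau/2\ge\max\{\rho,\gamma,a\}$ everywhere. Thus $f_\omega\in\mathcal P$, and $f_\omega\ge1$ on $A_0$. We also have $a\ge n^{-1/2}$ and $\delta_n\le a^2/\log n$.

Fix $w$. With expectation over both $\omega$ and the sample, define

$$\Phi(l)=\mathbb E\inf_{f\in\mathcal F(w,l)}\{\hat R(f)-\hat R(p_\omega)\}.$$

This function is nonincreasing. Write $\bar f=f\vee n^{-2}$. Since $L_1$ decreases and $L_0'\le1/\nu$,

$$\hat R(f)\ge\hat R(\bar f)-n^{-2}.\tag{10}$$

Until $c_0$ is chosen in Step 3, no constant depends on it.

**Step 1. Rewiring at the same width.** On $[0,1]$, $H$ is a fixed polynomial. Horner's scheme and the multiplication network of Appendix B give a network $g$ of width at most $20$ and depth $O(\log n)$ with

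$$|g-b_\tau|\le n^{-2},\qquad\tau\le g\le2-\tau .$$

Define

$$\psi(y)=\tau+J^{-s}\operatorname{median}\{-a/4,\ y-2+\tau,\ a/4\},\qquad\Psi(y)=\begin{cases}y\vee n^{-2},&y\le1,\\ \psi(y),&y>1.\end{cases}$$

The map $\psi$ is $J^{-s}$-Lipschitz and has values in $[\tau/2,3\tau/2]$. For $1\le j\le J$, let $\xi_j$ equal $\pi_j$ on $A_j$ and the identity elsewhere. Set

$$T_jf=\Psi\circ f\circ\xi_j\ \text{ on }A,\qquad T_jf=g\ \text{ on }\Omega\setminus A .$$

We claim that, for some $l_0=O(\log n)$ and every $f\in\mathcal F(w,l)$, the function $T_jf$ agrees on any finite set $\mathcal X\subset\Omega$ with a member of $\mathcal F(w,l+l_0)$.

There may be no spare unit to carry $g(x)$ alongside $f$, so we transmit it through $f$. Suppose first that $f$ is nonconstant on $\Omega$. Being continuous and piecewise affine, it satisfies $f(z+tv)=y_0+\mu t$ for $0\le t\le2$, along some segment in $\Omega$ and with $\mu\ne0$. By passing to a subsegment, we can make the image interval $I$ disjoint from the finite set $f(\xi_j(\mathcal X\cap A))$. Define

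$$\iota(x)=\begin{cases}\xi_j(x),&x\in A,\\ z+g(x)v,&x\notin A,\end{cases}\qquad\chi(y)=\begin{cases}(y-y_0)/\mu,&y\in I,\\ \Psi(y),&y\notin I.\end{cases}$$

Then $\chi\circ f\circ\iota=T_jf$ on $\mathcal X$.

To compute $\iota$, first compute $g$ while carrying $x$. Next test membership in $A$ and $A_j$, using $4d$ thresholds and then two more. Finally select one of three affine expressions, using $3d$ products with bits. The map $\chi$ needs three thresholds and a choice among three simple functions. Both maps fit in width $100d\le w$, with total depth $O(\log n)$. Clipping does not change the values of $T_jf$, which lie in $[\gamma,\Gamma]$.

If $f$ is constant, then $T_jf$ is constant on $A$ and equals $g$ elsewhere, so it can be computed directly. This proves the claim.

**Step 2. Exchanging two blocks.** Let $S$ be the sample under $f_\omega$. Draw $j$ uniformly from $\{1,\dots,J\}$, independently of $(\omega,S)$. Obtain $\omega'$ by exchanging $\omega_0$ and $\omega_j$, and write $p=p_\omega$, $p'=p_{\omega'}$.

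The densities $f_\omega$ and $f_{\omega'}$ agree outside $A_0\cup A_j$. Form $S'$ by redrawing each observation in $A_0\cup A_j$ from $f_{\omega'}$ conditioned on that set. Keep all other observations and all artificial points. Given $(\omega,j)$, $S'$ is a sample under $f_{\omega'}$. In particular, $(\omega',S')$ has the same law as $(\omega,S)$. Let $\hat R'$ be the empirical risk of $S'$.

Let $D\le l<2D$, and let $f=\hat f_{w,l}$ be computed from $S$. By Step 1, (1) and (10),

$$\Phi(l+l_0)-\Phi(l)\le\mathbb E\big[\{\hat R'(T_jf)-\hat R'(p')\}-\{\hat R(\bar f)-\hat R(p)\}\big]+C\delta_n .$$

Consider the set $U=\{x\in A\setminus A_j:f(x)\le1\}$. On $U$ we have $T_jf=\bar f$ and $p'=p$, and the two samples have the same points there. The contributions from $U$ therefore cancel exactly.

We may thus replace $T_jf$ by $p'$ on $U$, and $\bar f$ by $p$ on $U$. Given $(\omega,j)$, both modified functions are rules. Apply Lemma 4 to each, with $v_f=p'$ and $v_f=p$ respectively. This gives

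$$\Phi(l+l_0)-\Phi(l)\le\mathbb E\int_{\Omega\setminus U}\Big\{\tfrac32\kappa(p',T_jf)-\tfrac12\kappa(p,\bar f)\Big\}+C\delta_n.\tag{11}$$

**Step 3. The value of the exchange.** We bound the integral in (11) using Lemma 3.

*Outside $A$.* Here $T_jf=g$. We have $\kappa(p',g)\le Ca^2$ on $A_0$, and $\kappa(p',g)\le n^{-4}/\tau\le a^2$ elsewhere. The contribution is at most $Ca^2$.

*On $(A\setminus A_j)\setminus U$.* Here $f>1$. Hence $\kappa(p',T_jf)\le\tau\le c_0$, while $\kappa(p,\bar f)\ge\kappa(p,1)\ge c$. The integrand is nonpositive if $c_0$ is small.

*The positive term on $A_j$.* By construction, $p'=\psi\circ p\circ\pi_j$ on $A_j$. If $f(\pi_jx)>1$, then

$$\kappa(p',T_jf)(x)\le\tau^{-1}J^{-2s}(f-p)^2(\pi_jx).$$

Otherwise $|f-p|(\pi_jx)\ge1/2$ and $\kappa(p',T_jf)(x)\le C\log n$. The map $\pi_j$ has Jacobian $J$, and $f_\omega\ge1$ on $A_0$. Therefore

$$\mathbb E\int_{A_j}\kappa(p',T_jf)\le(c_0^{-1}+C\log n)\,\mathbb E_\omega\mathcal E_{w,l}(f_\omega).$$

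*The negative term on $A_j$.* At points of $A$ where $(f-\tau)(p-\tau)\le0$, we have $\kappa(p,\bar f)\ge\kappa(p,\tau)\ge c(p-\tau)^2/\tau$. The cube $A$ contains $KJ\ge8V$ cells, and $j$ is independent of $(\omega,f)$. Lemma 14 gives

$$\mathbb E\int_{A_j}\kappa(p,\bar f)=\frac1J\,\mathbb E\int_A\kappa(p,\bar f)\ge\frac{ca^2J^{-2s}}{J\tau}=\frac{ca^2}{c_0}.$$

Now fix $c_0$ small enough. Since $\delta_n\le a^2/\log n$, inequality (11) yields

$$\Phi(l)-\Phi(l+l_0)\ge a^2-C(\log n)\,\mathbb E_\omega\mathcal E_{w,l}(f_\omega).\tag{12}$$

**Step 4. Summing over depths.** By (6), $l_0\le D$ and $g\in\mathcal F(w,D)$. Hence

$$\Phi(D)\le\mathbb E\int\kappa(p,g)\le Ca^2+Ca^2J^{-2s}/\tau\le CJa^2 .$$

Lemma 4 with $u_f=\bar f$ and $v_f=p$, together with (10), gives $\Phi(3D)\ge-C\delta_n$. Consequently,

$$\sum_{l=D}^{2D-1}\{\Phi(l)-\Phi(l+l_0)\}\le l_0\{\Phi(D)-\Phi(3D)\}\le CJa^2\log n .$$

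The summands are nonnegative. At most $CJ\log n\le D/\log n$ of them exceed $a^2/2$. For every other depth, (12) gives the asserted bound. ∎

### A.5 Proof of Theorem 7

Write $r=r_n(\rho)$, $K_*=r^{-1/(2s)}$ and $J_*=\tau_*^{-1/(2s+1)}$. Then

$$r\le\tau_*^3\le1,\qquad N_*=K_*J_*\le n\rho_n^3,\qquad J_*^3\le K_*.\tag{13}$$

For $\rho\le1$, the first relation follows from $\tau_*^{3+\theta}\ge n^{-\alpha}$; for $\rho\ge1$ it is immediate. The second follows from $r^{1/\alpha}=(1\vee\rho)J_*/n$ and $r/(1\vee\rho)\le n^{-\alpha}\rho_n^{-\theta}$. The third follows from the first.

Let $K$ be the least $d$-th power with $K\ge K_*\log^3n$, and let $a=K^{-s}$. Then $K\le n^2$ and

$$cr(\log n)^{-6s}\le a^2\le r .$$

**Case 1: $8V\le K$.** Take $f_0=1+a\varphi_\zeta$ on $A_0$ and $f_0=1$ elsewhere, with $\zeta$ uniformly distributed. These densities belong to $\mathcal P$ and are at least $3/4$. Since $\tilde f_{w,l}$ is itself a network, Lemma 14 shows that the mean risk is at least $ca^2\ge n^{-\varepsilon}r$.

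In the remaining cases $8V>K$. By (2), this implies $N\ge\log n$.

**Case 2: $N\ge n^{-\varepsilon/2}N_*$.** Lemma 5, with $\varepsilon/2$ in place of $\varepsilon$, gives $\mathcal E_{w,l}(1)\ge n^{-\varepsilon}r$.

Now suppose also that $N<n^{-\varepsilon/2}N_*$. Let $J$ be the least $d$-th power with $J\ge8V/K$. Then

$$1\le J\le2^{d+3}V/K\le N/K_*\le n^{-\varepsilon/2}J_*.\tag{14}$$

It follows that $\tau_*\le n^{-\varepsilon/2}$, and hence that $\rho\le\tau_*$.

**Case 3: $\gamma>4\tau_*$.** Take $p=b_{2\tau_*}$ and $f_0=(1+\rho)p-\rho\in\mathcal P$. On $A$ we have $f_0\ge\tau_*$ and $\hat f_{w,l}-p\ge2\tau_*$. The risk is at least $c\tau_*^3\ge cr$.

**Case 4: $\gamma\le4\tau_*$.** We verify (6). First, $8V\le KJ\le CV\le n^2$. Second, $D\ge N^{1/4}$, so (13) and (14) give

$$\frac JD\le\frac{N^{3/4}}{K_*}\le n^{-3\varepsilon/8}\Big(\frac{J_*^3}{K_*}\Big)^{1/4}\le\frac1{\log^3n}.$$

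Third, $N\log^3n/n\le n^{-\varepsilon/2}r\log^3n\le a^2$. Finally, $a\le\sqrt r\le\tau_*$, so

$$c_0J^{-(2s+1)}\ge c_0n^{\varepsilon/2}\tau_*\ge8\tau_*\ge2\max\{\rho,\gamma,a\}.$$

Lemma 6 gives mean risk at least $ca^2/\log n\ge n^{-\varepsilon}r$, outside at most $D/\log n$ depths. ∎

### A.6 Proof of Theorem 8

Keep the notation of (13), and fix $f_0\in\mathcal P$. Put $P=\lceil C_1N_*^{1/4}\log n\rceil$ and $W=D=C_2P$, where $C_1$ and then $C_2$ are sufficiently large integer constants. By (13), this pair is admissible and $P/J_*\ge\log n$. Note that $\gamma\ge n^{-2}$.

Let $q=p\vee\gamma$, and define

$$\Phi(w,l)=\mathbb E\inf_{f\in\mathcal F(w,l)}\{\hat R(f)-\hat R(q)\}.$$

This function is nonincreasing in each argument.

**Step 1. The total decrease of $\Phi$.** For every $f\ge\gamma$, the function $q$ lies between $p$ and $f$. Lemma 4 therefore gives $\Phi(3W,3D)\ge-C\delta_n$.

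Apply Lemma 16 with $K=N_*$ and $Q=P$. An affine change of the output gives a function $\tilde p$ with $|\tilde p-p|\le\eta_1:=CN_*^{-s}/(1+\rho)$. Let $g_1$ be $\tilde p$ clipped to $[\gamma,\Gamma]$. On every finite set, $g_1$ agrees with a member of $\mathcal F(W,D)$.

Where $g_1\ne q$, the interval between $g_1$ and $q$ lies in $[\gamma,\Gamma]$ and in the interval between $\tilde p$ and $p$. By (3), $\Delta(p;g_1,q)\le\eta_1^2/\gamma$. Hence

$$\Phi(W,D)-\Phi(3W,3D)\le\eta_1^2/\gamma+C\delta_n.\tag{15}$$

**Step 2. An inexpensive correction.** Apply Lemma 16 again, with $K=K_*$ and $Q=\lceil P/J_*\rceil$. After an affine change and clipping, we obtain $g_2$ with $|g_2-q|\le\eta_2:=C\sqrt r/(1+\rho)$. Define

$$v_f=\operatorname{median}\{g_2-\eta_2,\ f,\ g_2+\eta_2\}.$$

This projects $f(x)$ onto an interval containing $q(x)$. Thus $v_f$ lies between $q$ and $f$, and hence between $p$ and $f$. It is a rule with values in $[\gamma,\Gamma]$, and $|v_f-q|\le2\eta_2$.

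Let $(w,l)$ be in the window and $f\in\mathcal F(w,l)$. To compute $v_f$ on a finite set, first run the wide part of the network for $g_2$ while carrying $x$. Then run its narrow part in parallel with $f$, and take the median. For large $C_2$, the wide part has width at most $W$ and the narrow part has depth at most $D$. The resulting network lies in $\mathcal F(w+w_0,l+l_0)$, where

$$w_0=O(1),\qquad l_0=O(P/J_*),\qquad w_0,l_0\le D .$$

Write $\hat f=\hat f_{w,l}$. By (4), Lemma 4 and (1),

$$c\,\mathbb E\|\hat f-v_{\hat f}\|^2\le\mathbb E\{\hat R(\hat f)-\hat R(v_{\hat f})\}+C\delta_n\le\Phi(w,l)-\Phi(w+w_0,l+l_0)+C\delta_n.\tag{16}$$

**Step 3. Averaging.** Split the difference in (16) at $\Phi(w+w_0,l)$, and telescope in each coordinate. Its average over the window is at most $w_0/W+l_0/D\le C/J_*$ times the left side of (15). So the average of $(1+\rho)^2\mathbb E\|\hat f-v_{\hat f}\|^2$ is at most

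$$\frac{CN_*^{-2s}}{\tau_*J_*}+\frac{C(1+\rho)N\log^2n}{n}\le Cr\log^6n .$$

Here we used $N_*=K_*J_*$, $\tau_*J_*^{2s+1}=1$ and $N\le CN_*\log^4n$.

Next, $(1+\rho)^2|v_{\hat f}-q|^2\le Cr$. It remains to compare $q$ with $p$. If $\rho\ge\rho_n$, then $p\ge\rho/(1+\rho)\ge\gamma$, so $q=p$. If $\rho<\rho_n$, then $f_0\le2\gamma$ on $\{p<\gamma\}$, so

$$(1+\rho)^2\int(q-p)^2f_0\le8\gamma^3=r .$$

Combining the three bounds, and using $f_0\le B_0$, proves (7). ∎

## Appendix B. Supporting definitions and lemmas

**Definition 11 (Hölder class)** *Write $\beta=k+t$ with $k$ a nonnegative integer and $0<t\le1$. The class $\mathcal H^\beta(\Omega,B_0)$ consists of the restrictions to $\Omega$ of functions on $\mathbb R^d$ whose partial derivatives of order at most $k$ are bounded by $B_0$, and whose derivatives of order $k$ are $t$-Hölder with constant $B_0$.*

We use two published results.

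- *Sign patterns.* A family of $M$ real polynomials of degree at most $q\ge1$ in $S$ variables has at most $(8eqM)^S$ sign vectors in $\{-1,0,1\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995).
- *Multiplication.* On a fixed bounded square, multiplication can be approximated uniformly within $\eta<1/2$ by a ReLU network of width $5$ and depth $O(\log(1/\eta))$ (Elbrächter et al., 2021, Proposition III.3, following Yarotsky, 2017).

The next lemma combines the counting arguments of Goldberg and Jerrum (1995) and Bartlett et al. (2019).

**Lemma 12 (Counting)** *There is an absolute constant $C_V$ in (2) such that the following holds. For any $M\le n^{22}$ points $x_i$ and thresholds $t_i$, the class $\mathcal{NN}(3W,3D)$ produces at most $e^V$ vectors $(\mathbb 1\{f(x_i)>t_i\})_{i\le M}$.*

**Proof** Embed all the networks in the full architecture, which has $S\le CW^2D$ parameters. Once the signs in earlier layers are fixed at $x_i$, each preactivation at $x_i$ is a polynomial of degree at most $3D+1$ in the parameters. Applying the sign-pattern bound one layer at a time bounds the logarithm of the count by $CSD\log n\le CN\log n$.

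Alternatively, list these polynomials for every input and every possible activation pattern at that input. There are at most $M(9WD+1)2^{9WD}$ of them, including the outputs minus their thresholds. Their signs determine the required vector. A single application of the bound gives $CS(WD+\log n)\le CN(W+D^{-1}\log n)$. ∎

**Lemma 13 (Maximal inequality)** *Let $U_1,\dots,U_T$ be independent points of $\Omega$, with $T\le4n^3$. Let $\xi:\Omega\to\Omega$ and $h_i:[\gamma,\Gamma]\times\Omega\to[-\log n,\log n]$ be Borel. Suppose that $h_i(\cdot,x)$ is $n^3$-Lipschitz on each of $[\gamma,1]$ and $(1,\Gamma]$. Put $h_{i,f}(x)=h_i(f(\xi(x)),x)$. Then*

$$\mathbb E\sup_{f\in\mathcal F(3W,3D)}\Big[\sum_i\big\{h_{i,f}(U_i)+1-\mathbb Ee^{h_{i,f}(U_i)}\big\}\Big]_+\le CV .$$

**Proof** Round the values of $f$ upward to multiples of $n^{-8}$, capped at $\Gamma$. This preserves the two intervals and changes the sum by $O(1/n)$. It therefore suffices to treat the rounded functions.

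Generate each $U_i$ by first drawing a pool of $n^{10}$ independent copies, and then selecting one member uniformly. Let $P_i$ denote the average over the $i$-th pool. The rounded values of $f\circ\xi$ on all pools are determined by at most $n^{22}$ threshold comparisons. By Lemma 12, there are at most $e^V$ such restrictions.

Given the pools, the variable $\Sigma_f=\sum_i\{h_{i,f}(U_i)+1-P_ie^{h_{i,f}}\}$ satisfies $\mathbb Ee^{\Sigma_f}\le1$, because $ze^{1-z}\le1$. Hence $\mathbb E\sup_f(\Sigma_f)_+\le\log(1+e^V)$.

Finally, symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\sup_f\big|P_ie^{h_{i,f}}-\mathbb Ee^{h_{i,f}(U_i)}\big|\le Cn\sqrt{V/n^{10}} .$$

Since $V\le Cn$, these errors sum over $i$ to $o(1)$. ∎

**Lemma 14 (Random signs)** *Divide a cube into $M$ equal cubic cells, where $8V\le M\le n^{22}$. Let $\varphi_\zeta$ be the corresponding signed sum of bumps, with $\zeta$ uniform on $\{\pm1\}^M$. For every real $b$,*

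$$\mathbb E\inf_{f\in\mathcal{NN}(3W,3D)}\int\varphi_\zeta^2\,\mathbb 1\{(f-b)\varphi_\zeta\le0\}\ge\frac14\int\varphi_\zeta^2 .$$

**Proof** Fix $y$ with $\varphi(y)\ne0$, and let $x_i$ be the corresponding point of cell $i$. Put $z_i=1$ if $f(x_i)>b$, and $z_i=-1$ otherwise. Lemma 12 allows at most $e^V$ vectors $z$. Hence

$$\mathbb E\max_z\sum_iz_i\zeta_i\operatorname{sign}\varphi(y)\le\sqrt{2MV}\le M/2 .$$

So the expected minimum number of indices with $z_i\ne\zeta_i\operatorname{sign}\varphi(y)$ is at least $M/4$. At each such index, $(f(x_i)-b)\varphi_\zeta(x_i)\le0$. Multiply by $\varphi(y)^2$ and by the cell volume, and integrate over $y$. ∎

The last two lemmas use bit extraction (Bartlett et al., 2019; Yarotsky, 2018; Lu et al., 2021). We give the proofs because we need to separate the wide layers, which store information, from the narrow layers, which decode it.

**Lemma 15 (Table lookup)** *Let $P,Q,T,k,B$ be positive integers such that $k$ divides $B$ and $B\le kT$. Take any list of $M=P^2Q\lfloor kT/B\rfloor$ binary strings of length $B$. Some network maps each $i\in\{0,\dots,M-1\}$ to the integer represented by the $i$-th string. It has $2Q+O(\log2M)$ layers of width $4P+10$, followed by $2T$ layers of width $2^{k+1}+10$.*

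**Proof** Use binary search to write $i$ as $(i_1,i_2,i_3,i_4)$ in mixed radix, with bases $P,P,Q,\lfloor kT/B\rfloor$. Concatenate the strings sharing $(i_1,i_2,i_3)$ into the binary expansion of a number $z(i_1,i_2,i_3)\in[0,1)$.

For each $t<Q$, use two layers. The first computes $\mathbb 1\{i_3=t\}$ and the indicators of all values of $i_1$ and of $i_2$. Each $z(i_1,j,t)$ is a linear combination of these indicators. The second computes

$$\big(z(i_1,j,t)+\mathbb 1\{i_2=j\}+\mathbb 1\{i_3=t\}-2\big)_+,\qquad0\le j<P .$$

Accumulating these values over $j$ and $t$ gives $z=z(i_1,i_2,i_3)$. Five numbers are carried, so the width is at most $4P+10$.

Now perform $T$ decoding steps of two layers each. In each step, $2^k-1$ thresholds compute the digit $e=\lfloor2^kz\rfloor$. Two more test whether the current position belongs to string $i_4$. If it does, add $e$ times its place value to an accumulator. Then replace $z$ by $2^kz-e$. ∎

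**Lemma 16 (Approximation)** *Let $P,Q$ be integers with $C\log n\le P\le n$ and $1\le Q\le P$. Suppose that $1\le K\le n$ and $K\log n\le cP^3Q$. For each $f_0\in\mathcal P$ there is a Borel function $g$ with $\sup_\Omega|g-f_0|\le CK^{-s}$ and the following property. On every finite set, $g$ agrees with a network consisting of $O(Q+\log n)$ layers of width $O(P)$, followed by $O(P)$ layers of width $O(1)$.*

**Proof** Partition $\Omega$ into $\lceil K^{1/d}\rceil^d$ equal cubes. On each cube, the Taylor polynomial of $f_0$ at a corner has error $O(K^{-s})$. Its coefficients, rounded to accuracy $n^{-s}$, occupy $B=O(\log n)$ bits.

Find the cube and its corner by binary search. Retrieve its string by Lemma 15 with $k=1$ and $T=P$. Separate the coefficients using $O(B)$ layers of bounded width. Finally, evaluate the polynomial within $n^{-s}$ by a fixed network of bounded width and depth $O(\log n)$, built from the multiplication network. Let $g$ be the result of this procedure with exact thresholds and exact products by bits. ∎
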